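# Imaginary noise and finite-sample tests of rank for Gaussian data with any known covariance matrix

Claude

*Autonomous unpublished manuscript*

## 1: Problem

Let $Y$ be a real $n\times m$ matrix, normally distributed with unknown mean $\Theta$ and known covariance $\Sigma$, and let $n\ge m>p\ge1$. Here $\Sigma$ is any positive semidefinite operator on the $n\times m$ matrices. A maximum likelihood fit of rank $p$ leaves the loss

$$\sigma_*=\inf\ \langle Y-X,\Sigma^+(Y-X)\rangle ,$$

where $X$ runs through the real matrices of rank at most $p$ for which $Y-X$ is in the range of $\Sigma$. For independent rows with a common singular covariance matrix this is the problem of Keller and Wansbeek (1983), which De Leeuw (1985) solves as a limit of ordinary principal component analyses. It comes from the errors-in-variables model $\operatorname{rank}(\Theta)\le p$. We ask how that model can be tested when $\Sigma$ is arbitrary.

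The usual test refers $\sigma_*$ to chi-square with $\nu=(n-p)(m-p)$ degrees of freedom (Cragg and Donald, 1997). This is safe if $\Sigma$ is a Kronecker product (Cragg and Donald, 1993; Guggenberger et al., 2012), but not in general (Lee, 2014; compare Drton, 2009). In the example of section 7 we have $\nu=1$, while a valid constant critical value must grow in proportion to $n$.

The available repairs each have a price. Projection (Dufour and Taamouti, 2005) uses $n(m-p)$ degrees of freedom. The bounds of Andrews and Mikusheva (2016) depend on curvature, which is unbounded for the rank model. The procedures of Andrews (2017), Chen and Fang (2019), and Guggenberger et al. (2024) are justified asymptotically, in fixed dimension. The split likelihood ratio of Wasserman et al. (2020) is always valid, but very conservative with many nuisance parameters (Tse and Davison, 2022).

We propose to simulate a second error matrix $Y^\circ$ with covariance $\Sigma$, and to fit a *complex* matrix of rank $p$ to $Y+iY^\circ$. We prove the following.

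a: If the model is true, the minimum loss is stochastically no larger than $\chi^2_{2\nu}$. This holds for all $\Theta$, $\Sigma$, $n$, $m$ and $p$. It also holds for every other hypothesis given by a complex analytic set of codimension at most $\nu$, whatever its singularities (theorem 2).

b: If the imaginary residuals get weight $\lambda<1$, the bound becomes $\chi^2_\nu+\lambda\tilde\chi^2_\nu$ in the upper tail. The simulation can be averaged out, which gives a nonrandomized test of guaranteed level (theorems 2 and 3).

c: For the rank model, at levels up to 5% and for small $\lambda$, this test comes within any given $\varepsilon$ of the maximin power against local alternatives, uniformly in the dimensions. We need $\Sigma$ to be nondegenerate in the $\nu$ directions normal to the model, and the signal to be strong enough (theorem 6). If $p$ or $\nu$ is bounded, the signal condition is that the $p$-th singular value is a large multiple of $\sqrt n$, in units of the largest error standard deviation. For bounded $\nu$ the order $\sqrt n$ cannot be improved by any test (theorem 7).

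Two ideas are borrowed. Stefanski (1989) uses imaginary noise for unbiased estimation in errors-in-variables models. Klartag (2018) shows, by Eldan's stochastic localization, that a tube around the zero set of $\nu$ holomorphic functions vanishing at the origin has at least the Gaussian measure of the same tube around a subspace of codimension $\nu$. For such zero sets our theorem 1 is essentially his, and (a) follows by combining the two ideas. The rank model, however, cannot be defined by $\nu$ polynomials unless $n=m=p+1$ (Bruns and Schwänzl, 1990). We treat all analytic sets, by a short maximum principle that pushes the covariance matrix to a singular one. The tests and their power theory appear to be new.

## 2: Notation

A prime denotes the transpose and a star the conjugate transpose. For real or complex matrices $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, with norm $\|\cdot\|$. The largest singular value is $\|\cdot\|_\infty$. Inequalities between Hermitian matrices are in the semidefinite order.

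A *model* is a closed complex analytic set $\mathcal M\subseteq\mathbf C^N$ whose dimension at each of its points is at least $N-\nu$, where $1\le\nu\le N$. The common zeros of any $\nu$ polynomials form a model. The *rank model* consists of the complex $n\times m$ matrices of rank at most $p$. It is irreducible, with $N=nm$ and $\nu=(n-p)(m-p)$.

By $\xi$ we mean a complex vector whose real and imaginary parts are independent and standard normal. For Hermitian $\Gamma\ge0$, the law of $a+\Gamma^{1/2}\xi$ is $P_{a,\Gamma}$. If independent vectors of this kind are added, then both parameters add.

Let $Y\sim\mathcal N(\Theta,\Sigma)$ and $Y^\circ\sim\mathcal N(0,\Sigma)$ be independent in $\mathbf R^N$. Then $Z=Y+iY^\circ$ has law $P_{\Theta,\Sigma}$. For $0<\lambda\le1$ put

$$q_\lambda(R)=\langle\operatorname{Re}R,\Sigma^+\operatorname{Re}R\rangle+\lambda\langle\operatorname{Im}R,\Sigma^+\operatorname{Im}R\rangle$$

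if both parts of $R$ are in the range of $\Sigma$, and $q_\lambda(R)=+\infty$ otherwise. Our statistic is

$$\tau_\lambda=\inf\{q_\lambda(Z-X)\mid X\in\mathcal M\}.$$

The sets $\{q_\lambda\le c\}$ are compact. Thus a finite infimum is attained, and the values of $Z$ with $\tau_\lambda>c$ form an open set. Finally

$$H_\lambda(c)=\operatorname{prob}(\chi^2_\nu+\lambda\tilde\chi^2_\nu>c),$$

with independent chi-squares.

## 3: Reduction to singular covariance matrices

**Theorem 1:** If $\mathcal M$ is a model, $a_0\in\mathcal M$, $\Gamma_0\ge0$, and $\mathcal U\subseteq\mathbf C^N$ is open, then

$$P_{a_0,\Gamma_0}(\mathcal U)\le\sup\{P_{a,\Gamma}(\mathcal U)\mid a\in\mathcal M,\ 0\le\Gamma\le\Gamma_0,\ \operatorname{rank}(\Gamma)\le\nu\}.$$

**Proof:** Take a smooth $h$ with compact support in $\mathcal U$ and $0\le h\le1$, and take $\varepsilon>0$. Define

$$F(a,\Gamma)=\int h\,dP_{a,\Gamma},\qquad \Phi(a,\Gamma)=F(a,\Gamma)-\varepsilon(\|a\|^2+4\operatorname{tr}\Gamma).$$

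The function $\Phi$ is continuous and tends to $-\infty$ as $\|a\|\to\infty$. It therefore attains its maximum over $\mathcal M\times\{0\le\Gamma\le\Gamma_0\}$, at $(a,\Gamma)$ say. We show that $\operatorname{rank}(\Gamma)\le\nu$.

Suppose not. Then $\mathcal M\cap(a+\operatorname{range}\Gamma)$ has dimension at least one at $a$. It contains an irreducible curve germ through $a$, which has a Puiseux parametrization (see Chirka, 1989, for these facts). This gives a holomorphic map

$$\varphi(\zeta)=a+\zeta^kw+O(|\zeta|^{k+1})$$

from a small disc into $\mathcal M$, with $k\ge1$, $\|w\|=1$, and $w\in\operatorname{range}\Gamma$.

For small $s>0$ let $\zeta$ be uniform on the circle $|\zeta|^k=s$, and put

$$u=\varphi(\zeta)-a,\qquad v=s\xi_1w/\sqrt2,\qquad \Gamma_s=\Gamma-\tfrac12s^2ww^*.$$

Because $w$ is in the range of $\Gamma$, we have $0\le\Gamma_s\le\Gamma_0$. By the addition rule, $F(a,\Gamma)=\mathrm E\,F(a+v,\Gamma_s)$.

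The mean value property gives $\mathrm Eu=0$ exactly. Also $\mathrm Ev=0$. As real random vectors $v$ and $\zeta^kw$ have the same covariance matrix, so the covariance matrices of $u$ and $v$ differ by $o(s^2)$. Their third absolute moments are $O(s^3)$. The derivatives of $F(\cdot,\Gamma_s)$ are bounded by those of $h$, and Taylor's formula gives

$$\mathrm E\,F(a+u,\Gamma_s)=F(a,\Gamma)+o(s^2).$$

Moreover $\mathrm E\|a+u\|^2=\|a\|^2+s^2+o(s^2)$ and $4\operatorname{tr}\Gamma_s=4\operatorname{tr}\Gamma-2s^2$. Thus

$$\mathrm E\,\Phi(a+u,\Gamma_s)=\Phi(a,\Gamma)+\varepsilon s^2+o(s^2).$$

Since $a+u\in\mathcal M$, this contradicts maximality.

Hence $\operatorname{rank}(\Gamma)\le\nu$, and $\Phi(a_0,\Gamma_0)\le F(a,\Gamma)\le P_{a,\Gamma}(\mathcal U)$ is at most the supremum in the theorem. Let $\varepsilon\to0$, and then let $h$ increase to the indicator of $\mathcal U$. Q.E.D.

## 4: Level

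**Theorem 2:** For any model $\mathcal M$, any $\Sigma\ge0$, and any real $\Theta\in\mathcal M$:

a: $\operatorname{prob}(\tau_1>c)\le\operatorname{prob}(\chi^2_{2\nu}>c)$ for all $c$.

b: $\operatorname{prob}(\tau_\lambda>c)\le H_\lambda(c)$ for $0<\lambda<1$ and $c\ge(1+\lambda)(\nu+2)$.

**Proof:** If $Z=a+R$ with $a\in\mathcal M$, then $\tau_\lambda\le q_\lambda(R)$. By theorem 1 it is therefore enough to bound $\operatorname{prob}(q_\lambda(R)>c)$ when $R$ has law $P_{0,\Gamma}$, with $\Gamma\le\Sigma$ and $\operatorname{rank}(\Gamma)\le\nu$.

Put $x=(\Sigma^+)^{1/2}R$. Because $\Sigma$ is real,

$$q_\lambda(R)=\|\operatorname{Re}x\|^2+\lambda\|\operatorname{Im}x\|^2=\tfrac12(1+\lambda)\,x^*x+\tfrac12(1-\lambda)\operatorname{Re}x'x .$$

The covariance parameter of $x$ is at most $I$ and has rank at most $\nu$. It is thus at most $WW^*$ for some $N\times\nu$ matrix $W$ with $W^*W=I$. Enlarging the covariance of a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). So we may take $x=W\xi$.

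By Takagi's factorization of complex symmetric matrices we can postmultiply $W$ by a unitary matrix so that $W'W$ becomes diagonal, with elements in $[0,1]$. The quadratic form is then

$$T=\sum_{k=1}^\nu\{a_k(\operatorname{Re}\xi_k)^2+b_k(\operatorname{Im}\xi_k)^2\},\qquad a_k+b_k=1+\lambda,\quad \lambda\le b_k\le a_k\le1 .$$

For $\lambda=1$ this proves (a).

For (b) we move the weights, in the manner of Székely and Bakirov (2003). The Laplace transform of $T$ is $\ell(t)=\prod_k(1+2a_kt)^{-1/2}(1+2b_kt)^{-1/2}$. If $a_k$ increases while $a_k+b_k$ stays fixed, its derivative is

$$\frac{2(a_k-b_k)\,t^2\,\ell(t)}{(1+2a_kt)(1+2b_kt)} .$$

Let $g$ be the density of $T+a_k\chi^2_2+b_k\tilde\chi^2_2$, with independent terms. Then $g(0)=0$, and inversion shows that the derivative of $\operatorname{prob}(T>c)$ is $-2(a_k-b_k)g'(c)$.

As a convolution of gamma densities $g$ is self-decomposable, and hence unimodal (Yamazato, 1978). If the gamma densities have shapes $\rho_j$ and scales $s_j$, then differentiating the Laplace transform of $g$ gives

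$$y\,g(y)=\int_0^y g(y-z)\sum_j\rho_je^{-z/s_j}\,dz\ \le\ \Big(\sum_j\rho_js_j\Big)\max g .$$

Taking $y$ equal to the mode shows that the mode is at most the mean, which is $(1+\lambda)(\nu+2)$. Thus $g'(c)\le0$. We can raise the $a_k$ to one, one after the other, without decreasing $\operatorname{prob}(T>c)$, and we end at $H_\lambda(c)$. Q.E.D.

Theorem 2 gives randomized tests. We now remove the randomization. For $\alpha$ and $\lambda$ in $(0,1)$ let $c_\lambda$ be the smallest $c\ge(1+\lambda)(\nu+2)$ with $H_\lambda(c)\le\alpha(1-\lambda)$. It depends only on $\alpha$, $\lambda$ and $\nu$. The test $\phi_\lambda$ rejects if

$$\operatorname{prob}(\tau_\lambda>c_\lambda\mid Y)\ge1-\lambda .$$

It is a function of $Y$ alone.

**Theorem 3:** For any model, any $\Sigma\ge0$, and any real $\Theta\in\mathcal M$, the test $\phi_\lambda$ rejects with probability at most $\alpha$.

**Proof:** By theorem 2 the conditional probability has expectation at most $\alpha(1-\lambda)$. Apply Markov's inequality. Q.E.D.

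## 5: Power for general models

For a polynomial $f$, Stefanski's unbiased estimator of $f(\Theta)$ is $\hat f=\mathrm E(f(Z)\mid Y)$. For bounded $\nu$, the next theorem says that $\tau_1$ detects every departure that is clearly visible in the estimate of some low-degree equation of the model. We do not have to know which equation, and $N$ does not enter.

**Theorem 4:** Let $f$ be a polynomial of degree $d\ge1$ that vanishes on $\mathcal M$, with $f(\Theta)\ne0$. Then for any $\Sigma\ge0$ and $c>0$

$$\operatorname{prob}(\tau_1\le c)\le\{e(2+c/d)\}^d\ \frac{\operatorname{var}(\hat f)}{|f(\Theta)|^2}.$$

**Proof:** Write $Z=\Theta+\Sigma^{1/2}\xi$ and, with multi-indices $j$,

$$g(x)=f(\Theta+\Sigma^{1/2}x)-f(\Theta)=\sum_{j\neq0} g_jx^j .$$

The monomials $\xi^j$ are orthogonal, with $\mathrm E|\xi^j|^2=2^{|j|}j!$. Their conditional expectations given $\operatorname{Re}\xi$ are the Hermite polynomials. Thus $\operatorname{var}(\hat f)=\sum j!\,|g_j|^2$.

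Let $\tilde\xi$ be an independent copy of $\xi$, and let $s=c/(2d)$. For any polynomial $h$, the Cauchy–Schwarz inequality applied to its coefficients gives

$$|h(w)|^2\le e^{\|w\|^2/(2s)}\,\mathrm E|h(\sqrt s\,\tilde\xi)|^2 .$$

If $\tau_1\le c$, then $g(\xi+w)=-f(\Theta)$ for some $w$ with $\|w\|^2\le c$. With $h=g(\xi+\cdot)$ this implies

$$|f(\Theta)|^2\le e^d\,\mathrm E\big(|g(\xi+\sqrt s\,\tilde\xi)|^2\ \big|\ \xi\big).$$

The right side has expectation $e^d\sum(2+2s)^{|j|}j!\,|g_j|^2\le e^d(2+c/d)^d\operatorname{var}(\hat f)$. Apply Markov's inequality. Q.E.D.

## 6: Power for the rank model

In this section and the next, $\mathcal M$ is the rank model. We scale $Y$ so that $\Sigma\le I$. Let $X_0$ be real and of rank $p$, with singular values $\psi_1\ge\dots\ge\psi_p>0$ collected in the diagonal matrix $\Psi$. Put

$$\psi=\psi_p,\qquad\eta=\sum_j\psi_j^{-2}.$$

After orthogonal transformations of rows and columns, $X_0$ has $\Psi$ in its upper left corner and zeros elsewhere. Let $J$ be the operator that places an $(n-p)\times(m-p)$ matrix in the lower right corner, so that $J'$ extracts this corner. We assume that

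$$\Omega=J'\Sigma J\ge\omega I$$

for some $\omega\in(0,1]$. The operator $\Sigma$ itself may still be singular.

Our alternatives are

$$\Theta=X_0+\Sigma J\Omega^{-1}\Delta,\qquad\delta^2=\langle\Delta,\Omega^{-1}\Delta\rangle ,$$

with $\Delta$ real. They leave the model at $X_0$ at a right angle, in the metric of the loss function, and go a distance $\delta$. Define

$$Q=\langle J'Y,\Omega^{-1}J'Y\rangle,\qquad Q^\circ=\langle J'Y^\circ,\Omega^{-1}J'Y^\circ\rangle .$$

These are independent, with $Q\sim\chi^2_\nu(\delta^2)$ and $Q^\circ\sim\chi^2_\nu$. To compute $Q$ one would have to know the singular vectors of $X_0$.

**Theorem 5:** Under these assumptions, for all $0<\lambda\le1$ and $u>0$,

$$\operatorname{prob}(\tau_\lambda<Q+\lambda Q^\circ-u)\le\frac{40(\delta+\sqrt n)}{\lambda\psi\sqrt\omega}+\frac1u\left\{14\sqrt{\frac{(1+\delta^2)\nu\eta}{\omega}}+\frac{176(\nu+\delta^2)\eta}{\lambda\omega}\right\}.$$

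**Proof:** *Splitting the data.* Put $D=J'Z$ and

$$G=Z-X_0-\Sigma J\Omega^{-1}D,\qquad L=\Omega^{-1}(\operatorname{Re}D+i\lambda\operatorname{Im}D).$$

Then $G$ is independent of $D$, and has law $P_{0,\Gamma}$ with $\Gamma=\Sigma-\Sigma J\Omega^{-1}J'\Sigma\le I$. Because $J'G=0$ we can write

$$X_0+G=\begin{pmatrix}A&B\\C&0\end{pmatrix}.$$

Take any $X\in\mathcal M$ with finite loss. Then $X_0+G-X$ is in the range of $\Sigma$, where $\Sigma^+\ge I$. Expanding the loss of $Z-X=\Sigma J\Omega^{-1}D+(X_0+G-X)$ gives

$$q_\lambda(Z-X)\ge Q+\lambda Q^\circ-2\langle JL,X\rangle+\lambda\|X_0+G-X\|^2. \tag{1}$$

Consider the events

$$\mathcal E=\{\|G\|_\infty\le\psi/2\},\qquad\mathcal F=\{\|L\|_\infty\le\lambda\psi/8\}.$$

A centered real normal matrix with at most $n$ rows and columns, and covariance at most $I$, has expected spectral norm at most $2\sqrt n$. Thus $\mathrm E\|G\|_\infty\le4\sqrt n$ and $\mathrm E\|L\|_\infty\le(\delta+4\sqrt n)/\sqrt\omega$. By Markov's inequality, the probability that $\mathcal E$ or $\mathcal F$ fails is at most the first term in the theorem.

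*A bound for all $X$.* Assume $\mathcal E$ and $\mathcal F$. Put $S=CA^{-1}B$ and $X_1=X_0+G+JS$. Then $X_1$ has rank $p$, and its $p$-th singular value is at least that of $A$, which is at least $\psi/2$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors on the ranges of $X_1$ and $X_1^*$, and put

$$L_\perp=(I-\Pi_1)(JL)(I-\Pi_2),\qquad L_\parallel=JL-L_\perp,\qquad r=\|X-X_1\| .$$

We have $\|4L_\perp/\lambda\|_\infty\le\psi/2$. By the Eckart–Young theorem, $X_1$ is a best rank $p$ approximation to $X_1+4L_\perp/\lambda$. Comparing it with $X$ gives

$$2\langle L_\perp,X-X_1\rangle\le\lambda r^2/4 .$$

We also have $\langle JL,X_1\rangle=\langle L,S\rangle$, and

$$2\langle L_\parallel,X-X_1\rangle\le\lambda r^2/4+4\|L_\parallel\|^2/\lambda,\qquad\|X_0+G-X\|^2\ge r^2/2-\|S\|^2 .$$

On substitution in (1) the terms in $r$ cancel. Thus on $\mathcal E\cap\mathcal F$

$$\tau_\lambda\ge Q+\lambda Q^\circ-V,\qquad V=2|\langle L,S\rangle|+\lambda\|S\|^2+4\|L_\parallel\|^2/\lambda. \tag{2}$$

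It remains to bound $\mathrm E(V;\mathcal E)$. On $\mathcal E$ both $A^{-1}\Psi$ and $\Psi A^{-1}$ have spectral norm at most 2, and $\|CA^{-1}\|_\infty\le1$.

*The size of $S$.* This is where the imaginary noise matters. Regard $S$ as a function of $G$. For $G\in\mathcal E$ the map $\zeta\mapsto S(\zeta G)$ is holomorphic in $|\zeta|<2$ and vanishes at zero. Both $\mathcal E$ and the law of $G$ are invariant under multiplication by scalars of modulus one. Hence $\mathrm E(S\mid\mathcal E)=0$.

A standard normal law conditioned on a convex set of positive measure satisfies the Poincaré inequality $\operatorname{var}(h)\le\mathrm E\|\nabla h\|^2$ (Brascamp and Lieb, 1976). Write $G=\Gamma^{1/2}\xi$, recall that $\Gamma\le I$, and apply this to the real and imaginary parts of each element of $S$. From

$$dS=(dC)A^{-1}B+CA^{-1}(dB)-CA^{-1}(dA)A^{-1}B$$

we find that the squared gradients sum to at most

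$$2\{(n-p)\|A^{-1}B\|^2+(m-p)\|CA^{-1}\|^2+\|CA^{-1}\|^2\|A^{-1}B\|^2\}.$$

On $\mathcal E$ we have $\|CA^{-1}\|^2\le n-p$, so this is at most

$$16(n-p)\|\Psi^{-1}B\|^2+8(m-p)\|C\Psi^{-1}\|^2 .$$

Each element of $G$ has expected squared modulus at most 2. Therefore

$$\mathrm E(\|S\|^2;\mathcal E)\le48\,\nu\eta. \tag{3}$$

Given $G$, the variable $\langle L,S\rangle$ has squared mean at most $\delta^2\|S\|^2/\omega$ and variance at most $\|S\|^2/\omega$. With (3) this gives

$$\mathrm E(2|\langle L,S\rangle|;\mathcal E)\le14\sqrt{(1+\delta^2)\nu\eta/\omega}. \tag{4}$$

*The size of $L_\parallel$.* The range of $X_1$ is that of $U=\binom{I}{CA^{-1}}$. Since $U^*U\ge I$ we have $\Pi_1\le UU^*$, and thus

$$\|\Pi_1(JL)\|\le\|(CA^{-1})^*L\|\le2\|\Psi^{-1}C^*L\| .$$

In the same way $\|(JL)\Pi_2\|\le2\|\Psi^{-1}BL^*\|$. Given $L$, the square of each of these two bounds has expectation at most $8\eta\|L\|^2$. Moreover $\|L_\parallel\|^2\le\|\Pi_1(JL)\|^2+\|(JL)\Pi_2\|^2$ and $\|L\|^2\le(Q+Q^\circ)/\omega$. Hence

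$$\mathrm E(\|L_\parallel\|^2;\mathcal E)\le16\,\eta\,(2\nu+\delta^2)/\omega. \tag{5}$$

By (3), (4) and (5), $\mathrm E(V;\mathcal E)$ is at most the expression in braces in the theorem. Now use (2) and Markov's inequality. Q.E.D.

If we take $\delta=0$ and multiply $X_0$ by a large scalar, the right side in theorem 5 tends to zero. Thus for the rank model, with any nonsingular $\Sigma$, the bounds in theorem 2 are the exact suprema over the null hypothesis.

Let $c_0$ be the upper $\alpha$ point of $\chi^2_\nu$, and define

$$\beta=\operatorname{prob}(\chi^2_\nu(\delta^2)>c_0),\qquad\kappa=\frac1\omega\max\Big(\frac n{\psi^2},\ \eta\sqrt\nu\Big).$$

If $p$ or $\nu$ is bounded, then $\kappa$ is of the order of $n/(\omega\psi^2)$.

**Theorem 6:** Under the assumptions of this section:

a: If a test has level $\alpha$ at $X_0$, then its smallest power over the alternatives at distance $\delta$ from $X_0$ is at most $\beta$.

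b: Let $0<\alpha\le.05$, $K>0$ and $\varepsilon>0$. There are $\lambda\in(0,1)$ and $\kappa_0>0$, depending only on $\alpha$, $K$ and $\varepsilon$, such that $\phi_\lambda$ has power at least $\beta-\varepsilon$ whenever $\kappa\le\kappa_0$ and $\delta^2\le K\sqrt\nu$.

**Proof:** The likelihood ratio of $\Theta$ to $X_0$ is $\exp(\langle\Omega^{-1}\Delta,J'Y\rangle-\delta^2/2)$. Its average, with $\Omega^{-1/2}\Delta$ uniform on the sphere of radius $\delta$, is an increasing function of $Q$. Part (a) follows from the Neyman–Pearson lemma.

For (b) we use the fact that $c_0>\nu+2$ for all $\nu$ when $\alpha\le.05$. We choose three constants in turn.

First, $Q$ is a mixture of central chi-squares with at least $\nu$ degrees of freedom. Its density on $[3,\infty)$ is therefore at most an absolute constant divided by $\sqrt\nu$. Choose $\gamma>0$ such that, for all $\nu$ and $\delta$,

$$\operatorname{prob}(Q>c_0+2\gamma\sqrt\nu)\ge\beta-\varepsilon/3 .$$

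Second, $b=\inf_\nu\operatorname{prob}(c_0<\chi^2_\nu\le c_0+\tfrac12\gamma\sqrt\nu)$ is positive, by the central limit theorem. Chebyshev's inequality gives

$$\operatorname{prob}(\lambda|Q^\circ-\nu|>\tfrac12\gamma\sqrt\nu)\le8\lambda^2/\gamma^2, \tag{6}$$

and hence $H_\lambda(c_0+\lambda\nu+\gamma\sqrt\nu)\le\alpha-b+8\lambda^2/\gamma^2$. Choose $\lambda$ so small that

$$8\lambda^2/\gamma^2+\alpha\lambda\le b,\qquad2\lambda\le\gamma,\qquad8\lambda/\gamma^2\le\varepsilon/3 .$$

The first two conditions give $c_\lambda\le c_0+\lambda\nu+\gamma\sqrt\nu$.

Third, take $u=\frac12\gamma\sqrt\nu$ in theorem 5. Because $\delta^2\le K\sqrt\nu\le Kn$, the bound there is at most

$$\sqrt\kappa/\lambda+\sqrt\kappa/\gamma+\kappa/(\lambda\gamma)$$

times a constant depending only on $K$. Choose $\kappa_0$ so that the bound is at most $\lambda\varepsilon/3$.

Together with (6), this shows that the event $\mathcal B=\{\tau_\lambda<Q+\lambda\nu-\gamma\sqrt\nu\}$ has probability at most $2\lambda\varepsilon/3$. Thus $\operatorname{prob}(\mathcal B\mid Y)\le\lambda$, except with probability at most $2\varepsilon/3$. If in addition $Q>c_0+2\gamma\sqrt\nu$, then $\tau_\lambda>c_\lambda$ outside $\mathcal B$, and $\phi_\lambda$ rejects. Q.E.D.

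## 7: Relationship with other tests

We show that the signal condition has the right order for bounded $\nu$, and that the real statistic $\sigma_*$ cannot do the same job.

**Theorem 7:** Fix $0<\alpha<1$ and let $p\to\infty$.

a: Let $\Sigma=I$, $\psi^2/p\to0$ and $0\le\delta\le\psi$. Consider all alternatives at distance $\delta$ from some $X_0$ whose $p$ nonzero singular values equal $\psi$. Every level $\alpha$ test of the rank model has power at most $\alpha+o(1)$ against one of them.

b: Let $n=m=p+1$, so that $\nu=1$. There are $\Sigma$ and $X_0$, with $\omega=1$ and $\kappa\to0$, such that $\sigma_*\to\infty$ in probability when $\Theta=X_0$. For this $\Sigma$, every level $\alpha$ test that rejects when $\sigma_*$ exceeds a nonrandom critical value has power tending to zero at any fixed distance $\delta$ from $X_0$.

**Proof:** For (a) we use means that vanish outside the leading block of order $p+1$, and equal $\psi I-tvv'$ in that block. Here $v$ is uniform on the unit sphere. For $t=\psi$ they satisfy the model, and for $t=\psi-\delta$ they are alternatives of the required kind.

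Relative to $t=0$, the likelihood ratio of the mixture has second moment $\mathrm E\exp\{t^2(v'\tilde v)^2\}$, with $\tilde v$ an independent copy of $v$. The even moments of $v'\tilde v$ are at most those of $\mathcal N(0,1/(p+1))$. The second moment is thus at most $(1-2t^2/(p+1))^{-1/2}$, which tends to one. The total variation distance between the two mixtures therefore tends to zero, and (a) follows.

For (b) take $\Psi=\psi I$ and

$$Y=\begin{pmatrix}\psi I&y/\sqrt2\\y'/\sqrt2&z\end{pmatrix},$$

with $y\sim\mathcal N(0,I_p)$ and $z\sim\mathcal N(\delta,1)$ independent. Then $\Sigma$ is a projector and $\omega=1$. A feasible $X$ has the same form as $Y$ and is singular, so

$$\sigma_*=\min_{x\in\mathbf R^p}\Big\{\|y-x\|^2+\Big(z-\frac{\|x\|^2}{2\psi}\Big)^2\Big\}.$$

We get a lower bound by distinguishing whether or not $\|x\|\le\|y\|/2$, and an upper bound from $x=y$:

$$\min\Big(\frac{\|y\|}2,\ \frac{\|y\|^2}{8\psi}-z\Big)\le\sqrt{\sigma_*}\le\Big|z-\frac{\|y\|^2}{2\psi}\Big| .$$

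Let $X_0$ have $\psi=p^{3/4}$. Then $\kappa\to0$, and for any fixed $\delta\ge0$ the statistic $\sigma_*$ is of exact order $\sqrt p$ in probability. At the null point with $\psi=1$, however, $\sigma_*>p/5$ with probability tending to one. A valid critical value must therefore eventually exceed $p/5$. Q.E.D.

In this example $\phi_\lambda$ has level $\alpha$ for every $p$. For $\alpha\le.05$ and small $\lambda$, its power is eventually within $\varepsilon$ of that of the chi-square test with one degree of freedom.

## 8: Further results

In fixed dimension the level guarantee holds asymptotically without normality, and with estimated weights.

**Theorem 8:** Let $\mathcal M$ be a fixed model, and let $\Theta_k$ be any sequence of real points in it. Suppose that $\sqrt k(Y_k-\Theta_k)\to\mathcal N(0,\Sigma)$ in law, with $\Sigma$ nonsingular, and that $\Sigma_k\to\Sigma$ in probability, with $\Sigma_k\ge0$. Compute $\tau_\lambda$ from $Y_k$, using $\Sigma_k/k$ for both the weights and the simulation. Then

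$$\limsup_k\ \operatorname{prob}(\tau_\lambda>c)\le H_\lambda(c)$$

for $c>(1+\lambda)(\nu+2)$, and for all $c>0$ if $\lambda=1$.

**Proof:** By Skorokhod's representation we may assume that, almost surely, $\Sigma_k\to\Sigma$ and $\sqrt k(Z_k-\Theta_k)\to Z_\infty$, where $Z_\infty$ has law $P_{0,\Sigma}$. The set $\mathcal M_k=\sqrt k(\mathcal M-\Theta_k)$ is a model that contains the origin. Now $\sqrt{\tau_\lambda}$ is the distance from $\sqrt k(Z_k-\Theta_k)$ to $\mathcal M_k$, in a norm whose ratio to $\sqrt{q_\lambda}$ tends to one uniformly. It thus differs by $o(1)$ from the $\sqrt{q_\lambda}$-distance of $Z_\infty$ to $\mathcal M_k$. Apply theorem 2 to the latter, and use the continuity of $H_\lambda$. Q.E.D.

Because $\Theta_k$ is arbitrary, this covers weakly identified sequences. An example is the subvector Anderson–Rubin problem in linear instrumental variables regression, where the null hypothesis implies that a matrix of moments has deficient rank. No Kronecker structure is needed.

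Two matters remain open. The test requires a global minimum over complex matrices, and for general $\Sigma$ we have no closed form for it, just as there is none available for $\sigma_*$. And if both $p$ and $\nu$ grow, we do not claim that the condition on $\eta\sqrt\nu$ in theorem 6 is necessary.

## References:

T.W. Anderson: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
Proceedings of the American Mathematical Society, 6, 1955.

D.W.K. Andrews: Identification-robust subvector inference.
Cowles Foundation Discussion Paper, Yale University, 2017.

I. Andrews & A. Mikusheva: A geometric approach to nonlinear econometric models.
Econometrica, 84, 2016.

H.J. Brascamp & E.H. Lieb: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems.
Journal of Functional Analysis, 22, 1976.

W. Bruns & R. Schwänzl: The number of equations defining a determinantal variety.
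Bulletin of the London Mathematical Society, 22, 1990.

Q. Chen & Z. Fang: Improved inference on the rank of a matrix.
Quantitative Economics, 10, 2019.

E.M. Chirka: Complex analytic sets.
Dordrecht, Kluwer, 1989.

J.G. Cragg & S.G. Donald: Testing identifiability and specification in instrumental variable models.
Econometric Theory, 9, 1993.

J.G. Cragg & S.G. Donald: Inferring the rank of a matrix.
Journal of Econometrics, 76, 1997.

M. Drton: Likelihood ratio tests and singularities.
Annals of Statistics, 37, 2009.

J.-M. Dufour & M. Taamouti: Projection-based statistical inference in linear structural models with possibly weak instruments.
Econometrica, 73, 2005.

P. Guggenberger, F. Kleibergen, S. Mavroeidis & L. Chen: On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression.
Econometrica, 80, 2012.

P. Guggenberger, F. Kleibergen & S. Mavroeidis: A powerful subvector Anderson–Rubin test in linear instrumental variables regression with conditional heteroskedasticity.
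Econometric Theory, 40, 2024.

W.J. Keller & T. Wansbeek: Multivariate methods for quantitative and qualitative data.
Journal of Econometrics, 22, 1983.

B. Klartag: Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets.
Journal of Geometric Analysis, 28, 2018.

J. Lee: Asymptotic sizes of subset Anderson–Rubin tests with weakly identified nuisance parameters and general covariance structure.
Manuscript, MIT, 2014.

J. de Leeuw: Principal component analysis with a singular weight matrix.
Report RR-85-18, 1985.

L.A. Stefanski: Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models.
Communications in Statistics, Theory and Methods, 18, 1989.

G.J. Székely & N.K. Bakirov: Extremal probabilities for Gaussian quadratic forms.
Probability Theory and Related Fields, 126, 2003.

T. Tse & A.C. Davison: A note on universal inference.
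Stat, 11, 2022.

L. Wasserman, A. Ramdas & S. Balakrishnan: Universal inference.
Proceedings of the National Academy of Sciences, 117, 2020.

M. Yamazato: Unimodality of infinitely divisible distribution functions of class L.
Annals of Probability, 6, 1978.
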